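# Low-Rank Approximation from Length-Squared Samples: Relative Error with a Nearly Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ConstantTimeSVD algorithm of Drineas, Kannan, and Mahoney samples a matrix $A$ by squared lengths, reads a number of entries independent of its dimensions, and describes a rank $k$ approximation. Its additional error is a fraction of $\|A\|_F^2$, which is large compared with the optimal error whenever $A$ is close to rank $k$. An algorithm is presented which uses the same kinds of samples and, for any $0<\gamma\le\epsilon\le1$, describes a matrix $\tilde H$ with at most $k$ columns such that

$$\|A-\tilde H\tilde H^TA\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2+\gamma\|A\|_F^2$$

with high probability. It makes $\tilde O(k^2/(\epsilon\gamma))$ queries, and its running time is also nearly linear in $1/\gamma$. The earlier bounds known to us are at least quadratic in $1/\gamma$. In particular, if $\|A-A_k\|_F^2\ge\tau\|A\|_F^2$, then purely relative error costs $\tilde O(k^2/(\epsilon^2\tau))$ queries. For $k\ge2$, a lower bound on queries plus output size matches both results in all parameters, up to logarithmic factors. The main tool is a way to sample columns by ridge leverage score while reading only $\tilde O(k)$ entries per candidate column.

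## 1 Introduction

We are interested in how little of a matrix $A\in\mathbb R^{m\times n}$ must be read in order to approximate it nearly as well as its best rank $k$ approximation $A_k$. Frieze, Kannan, and Vempala [13] showed that the amount is independent of $m$ and $n$ if columns, and entries within a column, can be sampled in proportion to their squared lengths. Drineas, Kannan, and Mahoney [12, Theorem 5] showed that a submatrix with $O(k^2/\gamma^4)$ rows and columns gives additional error $\gamma\|A\|_F^2$.

Low-rank approximation is most useful when $\|A-A_k\|_F^2$ is a small fraction of $\|A\|_F^2$. In that case $\gamma$ must be smaller still, and the dependence on $\gamma$ dominates the cost. We therefore separate two sources of error and ask for a matrix $D^*$ of rank at most $k$ with

$$\|A-D^*\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2+\gamma\|A\|_F^2,\qquad 0<\gamma\le\epsilon\le1. \tag{1}$$

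Up to a constant factor, the additive guarantee of [12] is the case $\epsilon=\gamma$. Our concern is the range $\gamma\ll\epsilon$, which contains the relative-error problem. We determine the cost of (1) throughout, up to logarithmic factors; see Figure 1.

| | bound (1) | relative error, if $\Vert A-A_k\Vert_F^2\ge\tau\Vert A\Vert_F^2$ |
|---|---|---|
| ConstantTimeSVD [12] | $k^4/\gamma^8$ | $k^4/(\epsilon\tau)^8$ |
| Two-stage sampling, analyzed via [9] | $k^2/(\epsilon\gamma)^2$ | $k^2/(\epsilon^4\tau^2)$ |
| RelativeSVD (Theorem 3) | $k^2/(\epsilon\gamma)$ | $k^2/(\epsilon^2\tau)$ |
| Lower bound (Theorem 4) | $k^2/(\epsilon\gamma)$ | $k^2/(\epsilon^2\tau)$ |

Figure 1: Queries plus output size, with logarithmic factors omitted

The second row is the best worst-case bound we can extract from the literature. Squared lengths dominate ridge leverage scores, so the projection-cost analysis of Cohen, Musco, and Musco [9] shows that $\tilde O(k/(\epsilon\gamma))$ columns, and then as many rows, suffice; see [3] for additive versions. The closest published algorithm is that of Chepurko, Clarkson, Horesh, Lin, and Woodruff [7]. It attains relative error from a sampling data structure, at a cost that also depends on $\sigma_k(A)$ and is at least quadratic in $1/\tau$ in the worst case. Other work with such access treats singular value transformations [23, 8, 2], or eigenvectors and eigenvalues with additive error [4, 17]. Linear sketches give relative error in one pass [5], but they process every entry.

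Our algorithm has two parts. The first converts length-squared samples into ridge leverage samples [1, 9] by rejection, halving the ridge parameter repeatedly as in [15]. Rudi et al. [22] do this when exact inner products between columns are available, and adaptive sampling [11] similarly uses exact residual norms. Here neither is affordable. We instead build a cheap coin whose bias is comparable to the normalized score, and we reweight by a geometric waiting time, a device used in [19].

The second part finds a small subspace containing a good solution and estimates two Gram matrices on it. It multiplies independent unbiased estimates, in the spirit of [6, 2]. A correction term keeps the large singular values out of the noise.

Section 2 gives some applications and Section 3 reviews background. Section 4 presents the column sampler, Section 5 the main algorithm, and Section 6 the lower bound. Section 7 concludes.

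## 2 Some Applications

### 2.1 Relative Error

Suppose it is known that $\|A-A_k\|_F^2\ge\tau\|A\|_F^2$. With $\gamma=\epsilon\tau$, the error in (1) is at most $(1+2\epsilon)\|A-A_k\|_F^2$, at a cost of $\tilde O(k^2/(\epsilon^2\tau))$ queries. This applies, for example, to preference matrices held in the sampling data structure of [23].

### 2.2 Nearly Low-Rank Data

Suppose instead that $\|A-A_k\|_F^2=O(\gamma)\|A\|_F^2$, as for a rank $k$ signal with weak noise. With $\epsilon=1$, the additive guarantee of [12] costs $\tilde O(k^2/\gamma)$ queries. No incoherence or conditioning assumption is needed.

## 3 Review of Relevant Background

### 3.1 Review of Linear Algebra

We write $|x|$ for the Euclidean length, $\|X\|$ for the spectral norm, $X_{(i)}$ for the $i$-th row, and $X^+$ for the pseudoinverse. Projections are orthogonal. We normalize $\|A\|_F=1$ and set

$$M=AA^T,\qquad \sigma_t=\sigma_t(A),\qquad T=\|A-A_k\|_F^2,\qquad d(\lambda)=\mathbf{Tr}\big(M(M+\lambda I)^{-1}\big).$$

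For $0<\nu\le\lambda\le1$, comparing eigenvalue by eigenvalue gives

$$1/2\le d(\lambda)\le k+T/\lambda,\qquad d(\nu)\le(\lambda/\nu)\,d(\lambda). \tag{2}$$

For positive semidefinite matrices, $Y'\approx_{\eta,\nu}Y$ means $\pm(Y'-Y)\preceq\eta(Y+\nu I)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

We use the standard facts about ridge regression. If $f(x)=|a-Cx|^2+\lambda|x|^2$ has minimizer $x^*$, then

$$f(x^*)=\lambda a^T(CC^T+\lambda I)^{-1}a,\qquad f(x)-f(x^*)=|C(x-x^*)|^2+\lambda|x-x^*|^2. \tag{3}$$

### 3.2 Review of the Sampling Model

The algorithm knows $\|A\|_F$. Each of the following is one *query*:

- drawing a column index with probability proportional to the squared length of the column;
- reading the length of a given column;
- drawing a row index $i$ with probability proportional to $A_{ij}^2$, for a given $j$;
- reading an entry.

This is the model of [13, 23], and these are the operations that ConstantTimeSVD needs from its passes over the data. A *column sample* is a matrix $C$ whose columns are known multiples of columns of $A$. It is stored by indices and multipliers. A *description* of $\tilde H$ is a column sample $C$ and an explicit matrix $J$ with $\tilde H=CJ$.

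Fix a failure probability $\delta$. Let $L$ be an odd integer of size $K\log(2k/(\gamma\delta))$, where $K$ is a large constant on which the constants in $\lesssim$ and $\Omega(L)$ do not depend. The notation $\tilde O$ hides powers of $L$. A quantity is *negligible* if it is at most $(kL/\gamma)^{O(1)}e^{-\Omega(L)}$. An event holds *with high probability* (w.h.p.) if it fails with negligible probability. We intersect only $(kL/\gamma)^{O(1)}$ such events, so for large $K$ they all hold with probability at least $1-\delta$.

### 3.3 Review of Matrix Sampling

We use three concentration bounds for an average of $N$ independent, identically distributed terms. Here $0<\eta\le1$.

**(F1)** [20] If the terms are $vv^T$ with $|v|^2\le R$ and $\|\mathbf E\,vv^T\|\le1$, then the average is within $\eta$ of its mean in spectral norm, except with probability $O(N^2)e^{-\Omega(N\eta^2/R)}$.

**(F2)** [24] If the terms are $\ell\times\ell$ matrices of norm $O(1)$, then the same conclusion fails with probability $O(\ell)e^{-\Omega(N\eta^2)}$.

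**(F3)** [21] If the terms $X$ satisfy $\|X\|_F^2\le R$ and $\mathbf E\|X\|_F^2\le v$, then the squared Frobenius deviation is $O(vL/N+RL^2/N^2)$, except with probability $2e^{-L}$.

Every term averaged below has norm at most $(kL/\gamma)^{O(1)}$ with certainty. If it obeys a better bound w.h.p., we may replace it by zero when it does not. This changes its mean negligibly, so we apply (F1) and (F2) with the better bound without further comment.

For a column sample $B$, let $\mathrm{Rows}(B,\nu)$ be the following random matrix $S$. Draw $N=\lceil L/\nu\rceil$ indices $i$ independently with probabilities $p_i=|B_{(i)}|^2/\|B\|_F^2$. For each, give $S$ a row that selects coordinate $i$ and divides it by $\sqrt{Np_i}$.

To draw $i$, choose a column of $B$ by squared length and sample within it. Reading row $i$ of $B$ then gives $p_i$. Thus $SB$ costs $O(N)$ queries per column of $B$. Moreover, $\|SB\|_F=\|B\|_F$, $\mathbf E\,B^TS^TSB=B^TB$, and $\mathbf E\,S^TS\preceq I$.

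Let $\alpha=1/100$. If $\|B\|_F=O(1)$ and $\nu'\ge\nu$, then (F1), applied to the vectors $(B^TB+\nu'I)^{-1/2}B_{(i)}^T/\sqrt{p_i}$, shows that w.h.p.

$$B^TS^TSB\approx_{\alpha\sqrt{\nu/\nu'},\,\nu'}B^TB. \tag{4}$$

In particular, for all matrices $J$ simultaneously,

$$\|SBJ\|^2\le2\|BJ\|^2+\nu\|J\|^2,\qquad\|BJ\|^2\le2\|SBJ\|^2+\nu\|J\|^2. \tag{5}$$

## 4 Column Sampling Algorithm

### 4.1 The Algorithm

The scales $\lambda,\mu,\nu\le1$ will always be powers of two. A column sample $C$ is a *$\lambda$-sketch* if $\|C\|_F^2\le2$ and

$$\tfrac12(M+\lambda I)\preceq CC^T+\lambda I\preceq2(M+\lambda I).$$

Length-squared sampling produces one with $\tilde O(1/\lambda)$ columns. We wish to keep only $\tilde O(d(\lambda))$ of them.

The strategy, shown in Figure 2, is to fit a candidate column $a$ by a vector $y=Cx$ and to spot-check the fit. One test looks where $a$ is large. A second looks where $y$ is large, which is necessary because sampling from $a$ never reveals entries that $a$ lacks. A third charges for large coefficients.

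> **ColumnSampler Algorithm**
>
> **Input:** $\lambda$ and a $\lambda$-sketch $C$ with $c$ columns.
>
> **Output:** on each call, a random multiple $v$ of a column of $A$.
>
> *Preprocessing.*
> - Let $S=\mathrm{Rows}(C,\lambda)$.
> - Independently for $l=1,\dots,L$, let $S_l=\mathrm{Rows}(C,\lambda)$, and sample and rescale $cL$ rows of $S_lC$ according to their leverage scores. Let $R_l$ be the composition of these two sampling steps.
>
> *One call.*
> - Draw a column by squared length and normalize it to a unit vector $a$.
> - Let $x_l$ minimize $f_l(x)=|R_l(a-Cx)|^2+\lambda|x|^2$. Let $x$ be the $x_l$ with the least median distance to $x_1,\dots,x_L$ in the norm $(|R_1Cz|^2+\lambda|z|^2)^{1/2}$. Define, implicitly, $y=Cx$ and $e=a-y$.
> - A *toss* runs one of three tests, chosen uniformly.
>   1. Draw $i$ with probability $a_i^2$. Succeed with probability $\min\{1,e_i^2/a_i^2\}$.
>   2. With probability $\min\{1,|Sy|^2\}$, draw $t$ in proportion to $(Sy)_t^2$ and succeed with probability $\min\{1,(Se)_t^2/(Sy)_t^2\}$. Otherwise fail.
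>   3. Succeed with probability $\min\{1,\lambda+\lambda|x|^2\}$.
> - Toss once. On failure return $v=0$. On success, toss again until another success occurs or $3L/\lambda$ further tosses have been made. Return $v=\sqrt g\,a$, where $g$ is the number of further tosses.

Figure 2: The ColumnSampler Algorithm

For $\nu\le\lambda$, a *$\nu$-block* is the matrix $N^{-1/2}[v_1\cdots v_N]$ formed from $N=L^2/\nu$ calls, with zero columns deleted. We only use $\nu\gtrsim\gamma/k$.

### 4.2 Analysis of the Implementation and Running Time

Preprocessing takes $\tilde O(c/\lambda)$ queries. Computing $x$ takes $\tilde O(c)$ queries, and so does a toss. The number of tosses in a call has mean at most $2$ and is always $O(L/\lambda)$. By a Chernoff bound, a $\nu$-block uses $O(L^2/\nu)$ tosses w.h.p., and hence $\tilde O(c/\nu)$ queries.

For the second test, store the rows of $SC$ at the leaves of a balanced binary tree, and store at each node the Gram matrix of the rows below it. An index $t$ can then be drawn in $\tilde O(c^2)$ time. The linear maps $R_la\mapsto x_l$ are computed in advance. Thus the running time is $\tilde O(c)$ times the query bound.

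### 4.3 Analysis of the Sampling Step

Let $\pi(a)$ be the success probability of a toss, given the preprocessing. The third test ensures that $\pi(a)\ge\lambda/3$. We first show that $\pi(a)$ tracks the ridge leverage score.

**Lemma 1** *For each fixed normalized column $a$, w.h.p. over the preprocessing, $\pi(a)\asymp\lambda\,a^T(M+\lambda I)^{-1}a$.*

*Proof:* Let $f$ and $x^*$ be as in (3), and let $f^*=f(x^*)$. Since $C$ is a $\lambda$-sketch, $f^*\asymp\lambda a^T(M+\lambda I)^{-1}a$ and $\lambda/3\le f^*\le1$.

We claim that $f(x)\asymp f^*$. By (4) and (F1), w.h.p. every $C^TR_l^TR_lC+\lambda I$ is within a factor $4$ of $C^TC+\lambda I$. Also $\mathbf E f_l(x^*)\le f^*$. By Markov's inequality and independence, w.h.p. more than half of the indices $l$ have $f_l(x^*)\le10f^*$.

For those indices, (3) applied to $f_l$ places $x_l$ within a distance $\rho=O(\sqrt{f^*})$ of $x^*$, in the norm used by the algorithm. Each such $x_l$ has median distance at most $2\rho$, and hence so does $x$. Two majorities intersect, so $x$ is within $3\rho$ of $x^*$. (This is the median argument of [18].) The claim follows from (3). By (5), it also gives $|Sy|^2\lesssim|y|^2+\lambda|x|^2\lesssim1$.

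Now define

$$\phi_1=\sum_i\min\{e_i^2,a_i^2\},\qquad\phi_2=\sum_i\min\{e_i^2,y_i^2\},\qquad\hat\phi_2=\sum_t\min\{(Se)_t^2,(Sy)_t^2\}.$$

The three tests succeed with probabilities $\phi_1$, $\hat\phi_2/\max\{1,|Sy|^2\}$, and $\min\{1,\lambda+\lambda|x|^2\}$. Hence

$$\pi(a)\asymp\phi_1+\hat\phi_2+\lambda|x|^2+\lambda.$$

Since $S$ is independent of $x$, the quantity $\hat\phi_2$ is, given $x$, a sum of independent terms with total mean $\phi_2$. Each term is at most $(Sy)_t^2\le2\lambda|x|^2/L$. A Chernoff bound gives $|\hat\phi_2-\phi_2|\le(\phi_2+\lambda|x|^2)/2$ w.h.p.

Finally, $e_i^2\le4\max\{a_i^2,y_i^2\}$, so $|e|^2/4\le\phi_1+\phi_2\le2|e|^2$. Therefore $\pi(a)\asymp f(x)+\lambda\asymp f^*$. ◇

The algorithm never learns $\pi(a)$. The waiting time $g$ compensates for it, so the constants in Lemma 1 do not limit the accuracy of a block.

**Theorem 1** *W.h.p. over the preprocessing, the following holds for $\nu\le\nu'\le\lambda$. For a $\nu$-block $B$, the norm $\|\mathbf E\,BB^T-M\|$ is negligible. W.h.p., $B$ has $\Theta(L^2d(\lambda)\lambda/\nu)$ columns, $\|B\|_F^2\le2$, and*

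$$BB^T\approx_{\alpha\sqrt{\nu/\nu'},\,\nu'}M. \tag{6}$$

*Proof:* By Markov's inequality, w.h.p. the columns for which the conclusion of Lemma 1 fails have negligible total sampling probability. Fix such a preprocessing, after which the calls are independent. We have $\mathbf E\,aa^T=M$ and

$$\mathbf E[vv^T\mid a]=\big(1-(1-\pi(a))^{3L/\lambda}\big)\,aa^T.$$

The scalar factor lies in $[1-e^{-L},1]$, which proves the first claim.

A call is nonzero with probability $\mathbf E\,\pi(a)\asymp\lambda d(\lambda)$. It contributes at most $3/L$ to $\|B\|_F^2$, whose mean is at most $1$. Chernoff bounds give the column count and the norm bound.

W.h.p. $g\le L/\pi(a)$, and then

$$v^T(M+\nu'I)^{-1}v\le(\lambda/\nu')\,g\,a^T(M+\lambda I)^{-1}a\lesssim L/\nu'.$$

Applying (F1) to $(M+\nu'I)^{-1/2}v$ gives (6). ◇

A $(\lambda/2)$-block is therefore a $(\lambda/2)$-sketch. This lets us descend to the appropriate scale without knowing $T$.

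**Theorem 2** *With $\tilde O(k^2\epsilon/\gamma)$ queries one can, w.h.p., find a scale $\lambda$ and a $\lambda$-sketch with $\tilde O(k)$ columns such that*

$$\frac{\gamma}{2\epsilon k}\le\lambda\le\frac{\max\{T,\gamma/\epsilon\}}{k},\qquad d(\lambda)=O(k). \tag{7}$$

*Proof:* Start with $\lambda=1$. Then $d(\lambda)\le1$, and any single normalized column is a $\lambda$-sketch.

Given a $\lambda$-sketch, build the sampler and draw a $(\lambda/2)$-block. By Theorem 1 it has between $\kappa_1L^2d(\lambda)$ and $\kappa_2L^2d(\lambda)$ columns, for absolute constants $\kappa_1,\kappa_2>0$. Stop, keeping the current sketch, if the block has at least $2\kappa_2L^2k$ columns or if $\lambda\le\gamma/(\epsilon k)$. Otherwise halve $\lambda$ and use the block as the new sketch.

Whenever we continue, the new sketch has $O(kL^2)$ columns and $d(\lambda/2)\le2d(\lambda)=O(k)$. If we stop because of the count, then $d(\lambda)\ge2k$, and (2) gives $\lambda\le T/k$. This proves (7). Each scale costs $\tilde O(k/\lambda)$ queries, and these costs grow geometrically. ◇

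## 5 Relative-Error SVD Approximation Algorithm

### 5.1 The Algorithm

The RelativeSVD algorithm is described in Figure 3. Like ConstantTimeSVD, it forms a column sample $C$ and a row sample $W$ of $C$. These samples are too small to order nearly equal singular values correctly, so they serve only to select a subspace $\mathrm{range}(V)$. The best rank $k$ approximation inside this subspace is determined by two small matrices, which are estimated from many thin submatrices.

For $\nu$-blocks $B_1$ and $B_2$, let $\mathrm{Fit}(B_1,B_2)$ draw $S=\mathrm{Rows}([B_1\ B_2],\nu)$ and return

$$(B_1^TS^TSB_1+\nu I)^{-1}B_1^TS^TSB_2.$$

Every call to Rows or Fit uses fresh randomness.

> **RelativeSVD Algorithm**
>
> **Input:** query access to $A$, and $k,\epsilon,\gamma,\delta$.
>
> **Output:** a description of $\tilde H$.
>
> 1. Find $\lambda$ by Theorem 2 and build its sampler. Choose a power of two $\mu\in(\epsilon\lambda/2,\epsilon\lambda]$. Draw a $\mu$-block $C$, and let $W=\mathrm{Rows}(C,\mu)\,C$.
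> 2. Let $\nu$ be the largest power of two in $[\mu,\lambda]$ with $16\nu\le\sigma_{k+1}^2(W)$, or $\nu=\mu$ if there is none. Put $\eta=\mu/\nu$.
> 3. Let the diagonal matrix $\Sigma$ hold the $\ell$ singular values of $W$ exceeding $\sqrt\nu$, and let $Z$ hold their right singular vectors. Define, implicitly, $V=CZ$ and $U=V\Sigma^{-1}$. If $\ell\le k$, set $H_0=V$ and go to step 8.
> 4. Split the calls that formed $C$ into $1/\eta$ equal consecutive groups. Then $C=\sqrt\eta\,[C_1\cdots C_{1/\eta}]$, where each $C_b$ is a $\nu$-block. Write $C_b=CE_b$, where $E_b$ selects and rescales columns, and put $Z_b=E_b^TZ$. Compute $J_b=\mathrm{Fit}(C_1,C_b)$ and $\bar J=\eta\sum_bJ_bZ_b$. Define, implicitly,
> $$V_b=C_1\bar J+(C_b-C_1J_b)Z_b,\qquad U_b=V_b\Sigma^{-1}.$$
> 5. Let $\hat G$ be the symmetrized average of $L/\eta^2$ independent copies of $(SU_b)^TSU_{b'}$. Here $b,b'$ are independent and uniform, and $S=\mathrm{Rows}([C_1\ C_b\ C_{b'}],\nu)$.
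> 6. Let $\hat\Psi$ be the symmetrized average of $L/\eta^2$ independent copies of $Y_1Y_2^T$, generated as follows. Draw a new $\nu$-block $B$ and put $Y_0=Z_1^T\,\mathrm{Fit}(C_1,B)$. Given these, let $Y_1,Y_2$ be independent copies of
> $$Y_0+\Sigma^{-1}\hat G^{-1}(SU_b)^TS(B-V_{b'}Y_0),$$
> where $b,b'$ are independent and uniform, and $S=\mathrm{Rows}([C_1\ C_b\ C_{b'}\ B],\nu)$.
> 7. Let $\Theta$ hold the top $k$ eigenvectors of $\hat\Psi^{1/2}\Sigma\hat G\Sigma\hat\Psi^{1/2}$, and set $H_0=V\hat\Psi^{1/2}\Theta$.
> 8. Let $S=\mathrm{Rows}(C,\mu)$. Return $\tilde H=H_0(H_0^TS^TSH_0)^{-1/2}$, described by its coefficients with respect to $C$.

Figure 3: The RelativeSVD Algorithm

### 5.2 Analysis of the Implementation and Running Time

By Theorem 1 and (7), $C$ has $\tilde O(k\lambda/\mu)=\tilde O(k/\epsilon)$ columns. Steps 1 and 8 therefore take $\tilde O(k\lambda/\mu^2)$ queries beyond those of Theorem 2.

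Steps 4 to 6 consist of $\tilde O(\nu^2/\mu^2)$ repetitions. Each reads $\tilde O(1/\nu)$ rows of $\tilde O(k\lambda/\nu)$ columns, and draws at most one block at cost $\tilde O(k/\nu)$. The value of $\nu$ cancels in the dominant term, and by (7) the total number of queries is

$$\tilde O\Big(\frac{k\lambda}{\mu^2}\Big)=\tilde O\Big(\frac{k}{\epsilon^2\lambda}\Big)=\tilde O\Big(\frac{k^2}{\epsilon\gamma}\Big).$$

If $\ell\ge1$, then $\sigma_\ell^2\ge\nu/2$ by (4) and (6), so $\ell\le3d(\nu)=O(k\lambda/\nu)$. Also $k\lambda\le1$. The products and factorizations thus cost $\tilde O(k/\epsilon)$ times the query bound. These bounds hold w.h.p., and we abort if they are exceeded.

### 5.3 Statement of Theorem 3

The following is the main result of the paper.

**Theorem 3** *Suppose $A\in\mathbb R^{m\times n}$, $k\ge1$, $0<\gamma\le\epsilon\le1$, and $0<\delta<1$. Run* RelativeSVD *with $\epsilon$ and $\gamma$ divided by a sufficiently large absolute constant. It makes $\tilde O(k^2/(\epsilon\gamma))$ queries and takes $\tilde O(k^3/(\epsilon^2\gamma))$ time. It returns a description, using $\tilde O(k/\epsilon)$ columns of $A$, of a matrix $\tilde H$ with at most $k$ columns. With probability at least $1-\delta$,*

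$$\|A-\tilde H\tilde H^TA\|_\xi^2\le\|A-A_k\|_\xi^2+\epsilon\|A-A_k\|_F^2+\gamma\|A\|_F^2\qquad\text{for }\xi=2,F.$$

*Proof:* See Section 5.4. ◇

### 5.4 Proof of Theorem 3

Section 5.4.1 gives two perturbation lemmas. Section 5.4.2 shows that $\mathrm{range}(V)$ contains a good solution, Section 5.4.3 analyzes the two estimates, and Section 5.4.4 combines these results.

We condition on (6) for $C$ and on (4) for $W$ at every power of two in $[\mu,\lambda]$. We also condition on the conclusions of Theorem 1 for all the sub-blocks $C_b$ at each such scale. It is then harmless that $\nu$ depends on $W$. These events and the definition of $Z$ give

$$\tfrac12I\preceq G:=U^TU\preceq2I,\qquad\|C(I-ZZ^T)\|^2\lesssim\nu. \tag{8}$$

Let $\Pi$ be the projection onto $\mathrm{range}(V)$.

#### 5.4.1 General Lemmas

The first lemma is a weighted form of the Davis–Kahan argument [10].

**Lemma 2** *Suppose $Y'\approx_{\zeta,\nu}Y$ with $\zeta\le1/2$, and let $1\le a\le4$. Let $F$ be the spectral projection of $Y'$ for $[0,a\nu]$, and let $P$ be that of $Y$ for $[2a\nu,\infty)$. Then $\|FPY^{1/2}\|\lesssim\zeta\sqrt\nu$.*

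*Proof:* The matrix $X=FPY^{1/2}$ satisfies $Y'X-XY=F(Y'-Y)PY^{1/2}$. Thus

$$X=Y'XY^+P-F(Y'-Y)P(Y^+)^{1/2}.$$

The first term has norm at most $\|X\|/2$. The second has norm at most

$$\zeta\,\|F(Y+\nu I)^{1/2}\|\,\|(Y+\nu I)^{1/2}P(Y^+)^{1/2}\|\le\zeta\sqrt{2(a+1)\nu}\,\sqrt{3/2}.$$

Rearranging proves the lemma. ◇

For $Y\succeq0$ with eigenvalues $y_1\ge y_2\ge\cdots$, padded with zeros, and a projection $Q$ of rank at most $k$, define

$$\mathrm{loss}_Y(Q)=\sum_{t\le k}y_t-\mathbf{Tr}(QY),\qquad s(Y)=\sum_{k<t\le2k}y_t.$$

Note that $\|A-QA\|_F^2=T+\mathrm{loss}_M(Q)$. The next lemma charges a multiplicative perturbation only to the $k$ eigenvalues just below the cut.

**Lemma 3** *If $\pm(Y'-Y)\preceq\zeta Y$ with $\zeta\le1/2$, and $Q$ has rank $k$, then*

$$\mathrm{loss}_Y(Q)\le2\,\mathrm{loss}_{Y'}(Q)+4\zeta s(Y).$$

*Proof:* Let $P$ project onto the top $k$ eigenvectors of $Y$, and let $R$ project onto $\mathrm{range}(P)+\mathrm{range}(Q)$. Then $R-P$ is a projection of rank at most $k$ orthogonal to $P$, so $\mathbf{Tr}((R-P)Y)\le s(Y)$. Consequently the projection $R-Q$ satisfies $\mathbf{Tr}((R-Q)Y)\le s(Y)+\mathrm{loss}_Y(Q)$. Since $P-Q=(R-Q)-(R-P)$,

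$$\mathrm{loss}_Y(Q)\le\mathbf{Tr}((P-Q)Y')+\zeta\big(2s(Y)+\mathrm{loss}_Y(Q)\big).$$

The first term on the right is at most $\mathrm{loss}_{Y'}(Q)$, and the lemma follows. ◇

#### 5.4.2 Lemma for the Subspace

**Lemma 4** $\|A-\Pi A_k\|_F^2\le T+O(k\mu)$.

*Proof:* The row spaces of $A_k$ and $A-A_k$ are orthogonal, so

$$\|A-\Pi A_k\|_F^2=T+\sum_{t\le k}\sigma_t^2\,|(I-\Pi)u^t|^2,$$

where $u^t$ is the $t$-th left singular vector of $A$. We show that each summand is $O(\mu)$. If $\nu>\mu$, then step 2, (4), and (6) give $\sigma_{k+1}^2\ge8\nu$. A summand with $\sigma_t^2<8\nu$ can therefore occur only if $\nu=\mu$, and it is then at most $8\mu$.

Suppose that $\sigma_t^2\ge8\nu$, and write $u=u^t$. Let $P'$ be the spectral projection of $CC^T$ for $(4\nu,\infty)$. Lemma 2, applied to $M$ and $CC^T$ with $a=4$ and $\zeta=\alpha\sqrt{\mu/\nu}$, gives

$$\sigma_t|(I-P')u|\lesssim\sqrt\mu.$$

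Next write $P'u=Cx$ with $x=C^+P'u$. Then

$$|x|^2\lesssim u^T(CC^T+\nu I)^{-1}u\lesssim u^T(M+\nu I)^{-1}u\le\sigma_t^{-2}.$$

The vector $x$ lies in the spectral subspace of $C^TC$ for $(4\nu,\infty)$. Lemma 2, applied to $C^TC$ and $W^TW$ with $a=1$, gives $|(I-ZZ^T)x|\lesssim\sqrt{\mu/\nu}\,|x|$. By (8),

$$|(I-\Pi)Cx|\le|C(I-ZZ^T)x|\lesssim\sqrt\mu/\sigma_t.$$

Adding the two parts of $u$ proves the lemma. ◇

#### 5.4.3 Lemmas for the Estimates

A row of $V$ is expensive to read, whereas a row of $V_b$ involves only two blocks. We show that $V_b$ is an unbiased substitute for $V$ whose error is $O(\sqrt\nu)$, however large $\sigma_1^2/\nu$ may be.

**Lemma 5** *If $B_1$ and $B_2$ are $\nu$-sketches, then there is a matrix $J$ with $\|J\|\lesssim1$ and $\|B_2-B_1J\|\lesssim\sqrt\nu$. W.h.p., $\mathrm{Fit}(B_1,B_2)$ is such a matrix.*

*Proof:* We have $B_2B_2^T\preceq4(B_1B_1^T+\nu I)$. By (3), the matrix $J=(B_1^TB_1+\nu I)^{-1}B_1^TB_2$ satisfies

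$$|(B_2-B_1J)z|^2+\nu|Jz|^2\le4\nu$$

for every unit vector $z$. If $\hat J$ is returned by Fit, then $\hat Jz$ minimizes $|S(B_2z-B_1x)|^2+\nu|x|^2$. By (5), the value at $x=Jz$ is $O(\nu)$. Hence $\|\hat J\|\lesssim1$ and $\|S(B_2-B_1\hat J)\|\lesssim\sqrt\nu$. A second use of (5) finishes the proof. ◇

**Lemma 6** *The average of the matrices $V_b$ is $V$. W.h.p., for all $b$,*

$$\|Z_b\|\lesssim1,\qquad\|C_b-VZ_b^T\|\lesssim\sqrt\nu,\qquad\|V_b-V\|\lesssim\sqrt\nu,$$

*and $V_b$ equals $[C_1\ C_b]$ times a matrix of norm $O(1)$.*

*Proof:* Since $\eta\sum_bE_bE_b^T=I$, we have $\eta\sum_bV_b=\eta\sum_bC_bZ_b=V$.

Both $C$ and $C_b$ are $\nu$-sketches. By Lemma 5 we can write $E_b=J+D$ with $\|J\|\lesssim1$ and $\|CD\|\lesssim\sqrt\nu$. As $\|E_b\|^2=\nu/\mu$, inequality (5) at scale $\mu$ gives $\|WD\|\lesssim\sqrt\nu$. Therefore $\|\Sigma Z^TD\|\lesssim\sqrt\nu$, and so $Z_b^T=Z^TJ+Z^TD$ has norm $O(1)$. Furthermore,

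$$C_b-VZ_b^T=CD+C(I-ZZ^T)J-U\Sigma Z^TD,$$

and each term has norm $O(\sqrt\nu)$ by (8).

By Lemma 5, w.h.p. $\|J_b\|\lesssim1$ and $\|(C_b-C_1J_b)Z_b\|\lesssim\sqrt\nu$ for every $b$. The matrix $V_b-V$ is the difference between $(C_b-C_1J_b)Z_b$ and its average over $b$. The remaining claims follow. ◇

Let $\Psi=V^+M(V^+)^T$. Then $\Pi M\Pi=V\Psi V^T$, and $V^+=\Sigma^{-1}G^{-1}U^T$.

**Lemma 7** *We have $\frac12I\preceq\Psi\preceq O(1)I$. If $\ell>k$, then w.h.p.*

$$\pm(\hat G-G)\preceq\tfrac\eta2G,\qquad\pm(\hat\Psi-\Psi)\preceq\tfrac\eta2\Psi.$$

*Proof:* By (8), $\|V^+\|^2\le2/\nu$. Since $V^+C=Z^T+V^+C(I-ZZ^T)$, the matrix $V^+CC^T(V^+)^T$ lies between $I$ and $O(1)I$. The first claim now follows from $CC^T\approx_{\alpha,\mu}M$.

Each term in step 5 has mean $G$, because $b$ and $b'$ are independent. By Lemma 6, $\|U_b\|\lesssim1$, and the coefficients of $U_b$ with respect to $[C_1\ C_b]$ have norm $O(\nu^{-1/2})$. Thus $\|SU_b\|\lesssim1$ w.h.p. by (5). For any fixed constant $\beta>0$, (F2) gives $\|\hat G-G\|\le\beta\eta$ w.h.p.

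Fix such a $\hat G$, with $\beta$ small, and consider step 6. Write $J=\mathrm{Fit}(C_1,B)$. By Lemmas 5 and 6, w.h.p. $\|Y_0\|\lesssim1$ and

$$\|B-VY_0\|\le\|B-C_1J\|+\|(C_1-VZ_1^T)J\|\lesssim\sqrt\nu.$$

The matrix $B-V_{b'}Y_0$ then has norm $O(\sqrt\nu)$ and coefficients of norm $O(1)$. By (5), $\|S(B-V_{b'}Y_0)\|\lesssim\sqrt\nu$ w.h.p. Hence $\|Y_1\|,\|Y_2\|\lesssim1$ w.h.p.

Given $B$ and $J$, their common mean is

$$\bar Y=Y_0+\Sigma^{-1}\hat G^{-1}U^T(B-VY_0).$$

With $G$ in place of $\hat G$, this expression equals $V^+B$. Thus, w.h.p., $\|V^+B\|\lesssim1$ and $\|\bar Y-V^+B\|\lesssim\beta\eta$. By conditional independence and Theorem 1,

$$\|\mathbf E\,Y_1Y_2^T-\Psi\|=\|\mathbf E\,\bar Y\bar Y^T-\Psi\|\lesssim\beta\eta.$$

Now (F2) gives $\|\hat\Psi-\Psi\|\lesssim\beta\eta$ w.h.p. Since $G,\Psi\succeq\frac12I$, a small enough $\beta$ proves the lemma. ◇

#### 5.4.4 Combining the Lemmas

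Let $Q$ be the projection onto $\mathrm{range}(H_0)$, and let $s=s(M)$.

**Lemma 8** *W.h.p., $\mathrm{loss}_M(Q)\lesssim k\mu+\eta s$.*

*Proof:* If $\ell\le k$, then $Q=\Pi$ and Lemma 4 suffices. Otherwise let $X=V\hat\Psi^{1/2}$. By Lemma 7, $XX^T$ is within a factor $1\pm\eta/2$ of $\Pi M\Pi$. Likewise, the matrix in step 7 is within that factor of $X^TX$. The eigenvalues of $\Pi M\Pi$ are at most those of $M$, so $s(X^TX)\lesssim s$.

Lemma 3 gives $\mathrm{loss}_{X^TX}(\Theta\Theta^T)\lesssim\eta s$. Since $Q$ projects onto $\mathrm{range}(X\Theta)$, we have $\|X-QX\|_F\le\|X-X\Theta\Theta^T\|_F$, and so $\mathrm{loss}_{XX^T}(Q)\lesssim\eta s$. A second use of Lemma 3 gives $\mathrm{loss}_{\Pi M\Pi}(Q)\lesssim\eta s$.

By Lemma 4, the projection $Q_0\preceq\Pi$ onto $\mathrm{range}(\Pi A_k)$ has $\mathrm{loss}_M(Q_0)\lesssim k\mu$. Since $Q\preceq\Pi$ as well,

$$\mathrm{loss}_M(Q)-\mathrm{loss}_M(Q_0)=\mathbf{Tr}((Q_0-Q)\Pi M\Pi)\le\mathrm{loss}_{\Pi M\Pi}(Q).$$

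The lemma follows. ◇

As in [12], the columns of $\tilde H$ are only approximately orthonormal. The last lemma bounds the resulting error.

**Lemma 9** *W.h.p., $\|(Q-\tilde H\tilde H^T)A\|_F^2\lesssim k\mu+\eta s$.*

*Proof:* Let $H$ be an orthonormal basis of $\mathrm{range}(Q)$. Let $S$ and $p_i$ be the sampling matrix and probabilities in step 8, and put $\Delta=H^TS^TSH-I$.

Any matrix $F$ with columns in $\mathrm{range}(V)$ equals $CZV^+F$, and hence

$$|F_{(i)}|^2\lesssim p_i\|V^+F\|^2. \tag{9}$$

In particular, $|H_{(i)}|^2\lesssim p_i/\nu$. Since $\|V^+H\|^2\le2/\nu$, (4) also gives $\|\Delta\|\le3\alpha$ w.h.p. Now

$$(Q-\tilde H\tilde H^T)A=H(I+\Delta)^{-1}\Delta H^TA.$$

Moreover, $\Delta H^TA$ is the deviation from its mean of an average of $L/\mu$ independent terms $H_{(i)}^T(QA)_{(i)}/p_i$.

Put $\Gamma=k+s/\nu$, and write $QA=F_1-F_2$ with

$$F_1=\Pi A-(\Pi-Q)(A-A_{2k}),\qquad F_2=(\Pi-Q)A_{2k}.$$

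Lemma 7 and $\sigma_{2k+1}^2\le s/k$ give $\|V^+F_1\|^2\lesssim\Gamma/k$. Since $\|Q(A-A_{2k})\|_F^2\le s$, Lemma 8 gives

$$\|F_2\|_F^2\le\|(I-Q)A_{2k}\|_F^2\le2s+\mathrm{loss}_M(Q)\lesssim\nu\Gamma.$$

By (9), each term of the average has squared Frobenius norm $O(\Gamma/\nu)$, and its second moment is

$$\sum_i\frac{|H_{(i)}|^2|(QA)_{(i)}|^2}{p_i}\lesssim\frac\Gamma k\|H\|_F^2+\frac1\nu\|F_2\|_F^2\lesssim\Gamma.$$

By (F3), w.h.p. $\|\Delta H^TA\|_F^2\lesssim\mu\Gamma+\mu^2\Gamma/\nu\lesssim k\mu+\eta s$. ◇

We now prove Theorem 3. The columns of $(I-Q)A$ are orthogonal to those of $(Q-\tilde H\tilde H^T)A$. By Lemmas 8 and 9,

$$\|A-\tilde H\tilde H^TA\|_F^2\le T+O(k\mu+\eta s).$$

If $\nu=\lambda$, then $\eta s\le\epsilon T$. If $\nu<\lambda$, then $\sigma_{k+1}^2(W)<32\nu$, so $s\lesssim k\nu$ and $\eta s\lesssim k\mu$. Finally, $k\mu\le\epsilon T+\gamma$ by (7). Rescaling $\epsilon$ and $\gamma$ gives the Frobenius norm bound.

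The spectral norm bound follows by an observation of Gu [14]. If $\mathrm{rank}(D)\le k$, then $\sigma_t(A-D)\ge\sigma_{t+k}$ for every $t$. Summing the squares over $t\ge2$ gives $\|A-D\|^2\le\sigma_{k+1}^2+\|A-D\|_F^2-T$. The resource bounds were proved in Section 5.2.

## 6 A Lower Bound

A description may refer to columns that the algorithm has not read. We therefore count its size along with the queries. A description with $c$ columns has $ck$ coefficients, which for RelativeSVD is $\tilde O(k^2/\epsilon)$.

**Theorem 4** *Let $k\ge2$ and $0<\gamma\le\epsilon\le1/200$. Suppose an algorithm makes at most $q$ queries and describes a matrix $\tilde H$ of rank at most $k$ using at most $c$ columns of $A$. Suppose that for every $A$, of any dimensions, with probability at least $2/3$ some $D^*$ with columns in $\mathrm{range}(\tilde H)$ satisfies (1). Then*

$$q+ck=\Omega\big(k^2/(\epsilon\gamma)\big).$$

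The hard instance turns entry queries into same-cluster queries, for which classifying an item is known to cost $\Omega(k)$; see, e.g., [16].

*Proof:* Put $h=\lceil k/2\rceil$, $r=\lfloor k/2\rfloor$, $\tau=\gamma/(4\epsilon)$, and $\beta=100\epsilon$. Choose $\theta\in\{\pm1\}^r$ uniformly.

*The instance.* Each column independently receives a *type*, and types are grouped into *classes*.

- There are $h$ heavy classes. Each is a single type of probability $(1-\tau)/h$.
- There are $r$ light classes. Class $b$ consists of two types $(b,\pm)$, of probabilities $\tau(1\pm\beta\theta_b)/(2r)$.

Every class has probability at most $1/h$, independently of $\theta$. Every heavy type is more likely than every light type.

Divide the rows equally among the types, uniformly at random. Set $A_{ij}=1$ if row $i$ and column $j$ have the same type, and $A_{ij}=0$ otherwise. We let $m,n\to\infty$ with all other parameters fixed. The normalized indicator vectors $u_z$ of the row types $z$ are eigenvectors of $AA^T/\|A\|_F^2$, and their eigenvalues converge in probability to the type probabilities $p_z$.

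*A good answer determines most of $\theta$.* Let $Q$ project onto $\mathrm{range}(\tilde H)$, let $Q_z=u_z^TQu_z$, and put $p_0=\tau/(2r)$. Exactly $k$ types have $p_z>p_0$. Up to $o(1)$, the normalized additional error of $QA$ is

$$\sum_{p_z>p_0}(p_z-p_0)(1-Q_z)+\sum_{p_z<p_0}(p_0-p_z)Q_z+p_0\Big(k-\sum_zQ_z\Big).$$

All terms are nonnegative. Guess $\theta_b$ according to which of $Q_{(b,+)}$ and $Q_{(b,-)}$ is larger. Each wrong guess contributes at least $\beta p_0$.

The error allowed by (1) is at most $\epsilon\tau/2+\gamma+o(1)<5\epsilon\tau$, so a successful run has at most $r/10$ wrong guesses. The expected fraction of wrong guesses is therefore at most $0.4+o(1)$. The guesses depend only on the description and the types of its $c$ columns.

*Queries are comparisons.* All columns have the same length, so drawing a column or reading its length is uninformative. Up to $o(1)$ in total variation, a row drawn from column $j$ is a new random index having the type of $j$. A row first named by the algorithm has an independent uniform type, which we disclose. An entry query thus compares the type of a column with a known type or with the type of another column. Comparing a column with itself is uninformative.

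We give the algorithm extra information, as follows. All columns start hidden and unmarked.

- Before a comparison, disclose the type of any hidden participant that has $\lfloor h/2\rfloor$ marks.
- Then announce whether the two participants have the same class. If they do, disclose both types. Otherwise give each hidden participant a mark.
- At the end, disclose the types of the $c$ columns in the description.

This transcript determines all answers to the queries, and it determines the guesses.

*Few light columns are disclosed.* Condition on the transcript so far and on the classes of all columns except one hidden column. The class of that column has its original distribution, conditioned on avoiding at most $h/2$ classes. These have total probability at most $1/2$, so no class probability more than doubles.

At most $2q/(\lfloor h/2\rfloor+1)\le4q/h$ columns are disclosed because of their marks, and at most $c$ at the end. Each is light with conditional probability at most $2\tau$. A comparison involving a hidden column finds a match in a light class with conditional probability at most $2\tau/r$. Hence, if $N_b$ is the number of disclosed columns in light class $b$,

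$$\sum_b\mathbf E N_b\le2\tau\Big(\frac{4q}h+c\Big)+\frac{4\tau q}r\lesssim\frac{\tau(q+ck)}k. \tag{10}$$

*Many light columns are needed.* The likelihood of a transcript depends on $\theta$ only through one factor $1\pm\beta\theta_b$ for each disclosed column of type $(b,\pm)$. Let $w_b$ be the posterior mean of $\theta_b$. It is a martingale starting at zero. Such a disclosure changes it to $(w_b\pm\beta)/(1\pm\beta w_b)$, a step of size at most $2\beta$, and nothing else changes it. At the end, therefore, $\mathbf E w_b^2\le4\beta^2\,\mathbf E N_b$.

Any guess of $\theta_b$ errs with probability at least $(1-\mathbf E|w_b|)/2$. For large $m$ and $n$, the average of $\mathbf E|w_b|$ must thus be at least $1/6$. By the Cauchy–Schwarz inequality,

$$\sum_b\mathbf EN_b\ge\frac r{144\beta^2}.$$

Together with (10), this gives $q+ck=\Omega(k^2/(\epsilon^2\tau))=\Omega(k^2/(\epsilon\gamma))$. ◇

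These matrices satisfy $\|A-A_k\|_F^2\ge(\tau/5)\|A\|_F^2$ with probability $1-o(1)$, and a relative-error solution satisfies (1). This gives the lower bound in the last column of Figure 1, whenever the promised fraction is at most $1/20$.

## 7 Discussion and Conclusion

For $k\ge2$ and small $\epsilon$, the cost of achieving (1) from length-squared samples is $k^2/(\epsilon\gamma)$, up to logarithmic factors. The lower bound shows where this expression comes from. About $k/(\epsilon\gamma)$ columns must be examined, and about $k$ entries are needed to tell whether a column is of interest. Two-stage sampling reads a whole square submatrix on those columns, while RelativeSVD reads $\tilde O(k)$ entries for each of them on average.

The result has three limitations. First, it improves the error, the query count, and the running time of ConstantTimeSVD, but not its number of passes, since our queries are more adaptive. Second, we make no claim that the spectral norm bound is optimal. Third, the lower bound concerns the access of Section 3.2. The upper bound remains valid if one may also sample within rows, but we do not know whether the dependence on $k$ can then be reduced.
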